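# PricePlace: The Approximation Threshold of Requester-Side Prefix Key–Value Placement with Large Caches Is 1 − 1/(2e) on Retrieval Trees and Lower on Deeper Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prefix Key–Value (KV) placement decides which prompt prefixes each worker of a Large Language Model (LLM) service keeps in memory. Wang and Buyya's PrefixPlace guarantees half of the optimal saving, and configuration linear programs give $1-1/e$ for requester-side transfer costs. The only lower bound stated for the problem is strong NP-hardness. We study how far these ratios can be raised for requester-side costs when caches are large, meaning that every positive budget is at least a large constant times $MD$ chunks, for $M$ storing workers and tree depth $D$. On retrieval trees, which branch at most twice along any path, the threshold is exactly $1-1/(2e)\approx0.816$ unless P = NP. More precisely, if a fraction $\rho$ of the optimal saving is local-copy value, our planner PricePlace approaches $1-\min\{\rho,1-\rho\}/e$, and doing better is NP-hard. With a third branching level, it becomes NP-hard to reach $1-1/(2e)-\delta_0$ for a small absolute constant $\delta_0>0$. Finally, unless P = NP, there is no polynomial-time approximation scheme even at depth four with constant recomputation and fetch costs. All lower bounds also hold for the unrestricted problem.

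## I. Introduction

An LLM worker that lacks the KV state of a prompt prefix must recompute it or fetch it from a peer. Wang and Buyya [1] model the resulting planning problem on a prefix tree, where each worker stores a parent-closed set of chunks within a memory budget. When fetch costs depend on the requester but not on the source, the saving is a local value for every copy plus a coverage value for every chunk stored somewhere. They prove strong NP-hardness and a $1/2$-approximation, and they measure 99.84% of optimum on average. This leaves a question: *what fraction of the optimum can an efficient planner guarantee?*

The usual answer for coverage objectives is $1-1/e$, which separable assignment [2] attains here. However, prefix placement lacks the restrictions that make coverage hard, since any worker may store any chunk. Suppose two workers hold the same chunk while another chunk is uncovered. One of them can keep its copy and earn local value, or move to the uncovered chunk and earn coverage value. Only the smaller of the two values is then lost, which suggests the ratio $1-1/(2e)$.

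Such a move requires a worker that holds the path to the uncovered chunk and has memory to spare. We show that this can be arranged on the trees used for Retrieval-Augmented Generation (RAG) in [1], provided caches are large. With one more level of branching, the resulting ratio is out of reach.

We make three contributions, all for requester-side costs. Below, $k$ is the smallest positive budget, and $L$ and $C$ are the local and coverage values of an optimal placement.

- **An algorithm for retrieval trees.** On trees that branch at most twice along any path, and for $k>MD$, PricePlace saves at least $(1-\varepsilon)(1-MD/k)(\mathrm{OPT}-\min\{L,C\}/e)$ within the budgets (Theorem 2). It is deterministic and runs in polynomial time for fixed $\varepsilon$. For small $\varepsilon$, its ratio exceeds $1-1/e$ once $k\ge5MD$.
- **A matching lower bound.** For every fixed ratio $L:C$, the loss $\min\{L,C\}/e$ is unavoidable unless P = NP, however large the constant $k/(MD)$ is (Theorem 3). A weaker constant gap survives when costs are the same for all workers and chunks (Theorem 4).
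- **A separation between two and three branching levels.** With three levels, the threshold falls strictly below $1-1/(2e)$ unless P = NP (Theorem 5). The restriction on tree shape in Theorem 2 is therefore necessary.

Section II fixes the setting, and Section III introduces memory prices. Section IV gives the algorithm and Section V the lower bounds. Section VI discusses earlier work, and Section VII lists what remains open.

## II. Problem Setting

### A. Prefix tree, demand, and savings

We use the requester-side model of [1]. The prefix tree has a free dummy root, and its other nodes are unit-size chunks. A *placement* $\mathbf T$ gives each worker $m$ a parent-closed set $T_m$ of chunks. It is *feasible* if $|T_m|\le k_m$ for every $m$. As in the hardness proof of [1], a worker may have budget zero and only issue requests. The $M$ workers with positive budgets are the *holders*.

Let $\Lambda_m(b)$ be the rate of requests at $m$ whose path contains chunk $b$. Let $w_m(b)\ge0$ and $f_m(b)\ge0$ be the recomputation and fetch costs. Define
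$$a_m(b)=\Lambda_m(b)\min\{w_m(b),f_m(b)\},\qquad \Delta(b)=\sum_m\Lambda_m(b)[w_m(b)-f_m(b)]_+ ,$$
and extend both additively to sets. By [1, Lemma 1], the saving is $F=L+C$, where
$$L(\mathbf T)=\sum_m a_m(T_m),\qquad C(\mathbf T)=\Delta\Big(\bigcup_mT_m\Big).$$
The largest feasible saving is OPT. Our benchmark is
$$\Phi(\mathbf T)=F(\mathbf T)-\tfrac1e\min\{L(\mathbf T),C(\mathbf T)\}\ \ge\ \big(1-\tfrac1{2e}\big)F(\mathbf T).$$

### B. Retrieval trees and large caches

Let $D$ be the largest number of chunks on a root-to-leaf path, and let $k$ be the smallest positive budget. Caches are *$\kappa$-large* if $k\ge\kappa MD$.

The *branching depth* is the largest number of nodes with two or more children on a root-to-leaf path, counting the dummy root. A *retrieval tree* has branching depth at most two. It consists of a possibly empty *system prefix*, disjoint *document* paths attached to its end, and disjoint *query* paths attached to the ends of documents. The RAG-shaped workload of [1] has this form, and its session chains have branching depth one.

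## III. Priced Model and Structural Decomposition

### A. Memory prices

Charge holder $m$ a price $\lambda_m\ge0$ per stored chunk. The *rent* of a placement is $P(\mathbf T)=\sum_m\lambda_m|T_m|$, and its *net value* is $N(\mathbf T)=F(\mathbf T)-P(\mathbf T)$. Every feasible placement satisfies
$$F(\mathbf T)\le\sum_m\lambda_mk_m+N(\mathbf T).\tag{1}$$
Net value is a sum over chunks, so documents can be treated separately. The algorithm searches over prices, and the lower bounds apply (1) at chosen prices.

### B. One document as facility location

For a path $Q$, let $X$ range over its prefixes, including the empty one. Set
$$\beta_m(Q)=\max_X\big[a_m(X)-\lambda_m|X|\big],\qquad \gamma_m(Q)=\max_X\big[a_m(X)+\Delta(X)-\lambda_m|X|\big]-\beta_m(Q).$$
Both quantities are nonnegative.

**Lemma 1 (Paths).**

(a) If a nonempty set $W$ of holders may store prefixes of $Q$, the largest net value on $Q$ is $\sum_{m\in W}\beta_m(Q)+\max_{m\in W}\gamma_m(Q)$.

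(b) Every prefix $X$ satisfies $\gamma_m(Q)\ge\Delta(X)-\lambda_m|X|$.

*Proof.* (a) Credit all coverage to a holder with the longest prefix. It contributes at most $\beta_m+\gamma_m$, and every other holder contributes at most its $\beta_m$. Conversely, let a holder with the largest $\gamma_m$ store the prefix attaining $\beta_m+\gamma_m$, and let the others store the prefixes attaining $\beta_m$.

(b) If $X'$ attains $\beta_m(Q)$, then holder $m$ alone obtains net value at least $\beta_m(Q)+\Delta(X)-\lambda_m|X|$ from the prefix $X\cup X'$. ∎

Now fix a document $Q_0$, and let $Q$ range over its queries. A holder is *open* if it stores all of $Q_0$. Define
$$\Psi_0=\Delta(Q_0)+\sum_m\beta_m(Q_0),\qquad o_m=a_m(Q_0)-\lambda_m|Q_0|-\beta_m(Q_0)+\sum_Q\beta_m(Q).$$
For a nonempty set $W$, write $o(W)=\sum_{m\in W}o_m$ and
$$\Psi(W)=\Psi_0+o(W)+\sum_Q\max_{m\in W}\gamma_m(Q).$$

**Lemma 2 (Facility-location form).** For nonempty $W$, a placement of the document and its queries with net value at least $\Psi(W)$ can be computed in polynomial time. Every placement whose set of open holders is $W$ has net value at most $\Psi(W)$.

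*Proof.* Give $Q_0$ to the holders in $W$, and give each other holder the prefix of $Q_0$ attaining $\beta_m(Q_0)$. Then apply Lemma 1(a) to each query. For the upper bound, a holder outside $W$ stores no query chunk and contributes at most $\beta_m(Q_0)$. Lemma 1(a) bounds the contribution of each query. ∎

## IV. Algorithms and Guarantees

### A. Priced oracle

The first lemma is a standard rounding argument [10]. It is an error-free special case of the guarantee in [3].

**Lemma 3 (Rounding).** Consider at most $M$ facilities with rational profits $o_m$ of any sign. Let $g(W)=\sum_Q\max_{m\in W}g_{mQ}$ with rational $g_{mQ}\ge0$ and $g(\emptyset)=0$. One can compute in polynomial time a set $\widehat W$ such that, for every $W$,
$$o(\widehat W)+g(\widehat W)\ge o(W)+(1-1/e)\,g(W).$$

*Proof.* Let $\alpha=1-(1-1/M)^M\ge1-1/e$. Solve the Linear Program (LP) that maximizes $\sum_mo_mx_m+\alpha\sum_{m,Q}g_{mQ}y_{mQ}$ subject to $0\le y_{mQ}\le x_m\le1$ and $\sum_my_{mQ}\le1$. Its value is at least $o(W)+\alpha g(W)$ for every $W$.

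Select each $m$ independently with probability $x_m$. For $\tau>0$, put $Y=\sum_{m:g_{mQ}\ge\tau}y_{mQ}\le1$. Some facility with $g_{mQ}\ge\tau$ is selected with probability at least $1-(1-Y/M)^M\ge\alpha Y$. Integrating over $\tau$ shows that the expectation of $o+g$ is at least the LP value. Conditional expectations are computable exactly, so the selection can be derandomized. ∎

Applied directly, Lemma 3 may lose a $1/e$ fraction of the coverage value. The next theorem limits this loss by first opening the holder with the cheapest memory. That holder can cover any query, so what remains at risk is also bounded by local value.

**Theorem 1 (Priced oracle).** Consider a forest of documents with their queries, prices $\lambda\ge0$, and an integer $K\ge1$. In $M^K$ times polynomial time, one can compute a placement $\mathbf T$, ignoring budgets, such that every placement $\mathbf T^*$ satisfies
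$$N(\mathbf T)\ge\Phi(\mathbf T^*)-(1+1/K)P(\mathbf T^*).$$
If there are no queries, $\Phi$ can be replaced by $F$.

*Proof.* The functions $L$, $C$ and $P$ are additive over documents, and a sum of minima is at most the minimum of the sums. It therefore suffices to treat one document $Q_0$. Let $z$ be a holder of minimum price. Return the best of the following candidates:

1. the optimal placement on the path $Q_0$ alone, from Lemma 1(a);
2. the placement of Lemma 2 for every nonempty $W$ with $|W|\le K$;
3. the placement of Lemma 2 for $\{z\}\cup\widehat W$, where $\widehat W$ comes from Lemma 3 on the holders other than $z$, with $g_{mQ}=[\gamma_m(Q)-\gamma_z(Q)]_+$.

Let $W^*$ be the set of open holders in $\mathbf T^*$. If there are no queries, or if $|W^*|\le K$, a candidate of the first two kinds has net value at least $N(\mathbf T^*)$. Assume from now on that $|W^*|>K$.

For each query $Q$, let $m_Q\in W^*$ store the longest prefix $X_Q$ of $Q$ in $\mathbf T^*$. Put
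$$\nu_Q=a_{m_Q}(X_Q)+\Delta(X_Q)-\lambda_{m_Q}|X_Q|-\beta_{m_Q}(Q).$$
Bounding the contribution of every other holder on $Q$ by its $\beta_m(Q)$ gives
$$N(\mathbf T^*)\le\Psi_0+o(W^*)+\sum_Q\nu_Q.\tag{2}$$

We use three bounds on $\nu_Q$. The definitions of $\gamma$ and $\beta$ give $\nu_Q\le\gamma_{m_Q}(Q)$ and $\nu_Q\le\Delta(X_Q)$. Since $\lambda_z\le\lambda_{m_Q}$, Lemma 1(b) gives $\nu_Q\le a_{m_Q}(X_Q)+\gamma_z(Q)$. The last two bounds imply
$$\sum_Q[\nu_Q-\gamma_z(Q)]_+\le\sum_Q\min\{a_{m_Q}(X_Q),\Delta(X_Q)\}\le\min\{L(\mathbf T^*),C(\mathbf T^*)\}.\tag{3}$$

Now apply Lemma 3 with $W=W^*\setminus\{z\}$. By the first bound on $\nu_Q$ and then (3),
$$\begin{aligned}\Psi(\{z\}\cup\widehat W)&\ge\Psi_0+o(W^*\cup\{z\})+\sum_Q\Big(\gamma_z(Q)+(1-\tfrac1e)[\nu_Q-\gamma_z(Q)]_+\Big)\\&\ge\Psi_0+o(W^*\cup\{z\})+\sum_Q\nu_Q-\tfrac1e\min\{L(\mathbf T^*),C(\mathbf T^*)\}.\end{aligned}$$

Finally, $\beta_z(Q_0)\le a_z(Q_0)$ gives $o_z\ge-\lambda_z|Q_0|$. More than $K$ holders pay at least $\lambda_z|Q_0|$ each in $\mathbf T^*$. Hence $o(W^*\cup\{z\})\ge o(W^*)-P(\mathbf T^*)/K$, and (2) completes the proof. ∎

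### B. From lotteries to placements

A *lottery* is an explicitly listed distribution over placements. The next lemma applies the Shapley–Folkman counting argument [13] once per tree level.

**Lemma 4 (Removing randomness).** Suppose a lottery on a forest of depth $D'$ has $\mathbb E|T_m|\le s_m$ for all $m$. One can compute in polynomial time a placement with $|T_m|\le s_m+MD'$ whose saving is at least the lottery's expected saving.

*Proof.* We work in rounds $j=1,\dots,D'$. At the start of round $j$, some subtrees rooted at depth $j$ are *undecided*. All holders store the ancestors of their roots, and the holders of every chunk outside them have been fixed. Initially every tree of the forest is undecided.

The invariant is that each undecided subtree can be given a distribution over the restrictions of the listed placements so that:

- the total expected saving is at least that of the lottery;
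- holder $m$ has total expected size at most $s_m+(j-1)M$.

Saving and size are sums over chunks. Maximizing the expected saving under these size bounds is thus an LP with one equality per undecided subtree and $M$ inequalities. In a basic optimal solution, at most $M$ subtrees put positive weight on more than one restriction.

Fix every other subtree to its single restriction. For each remaining subtree, give its root to all holders and declare the subtrees of its children undecided. This maximizes the saving on those roots and adds at most $M$ chunks per holder. The inherited distributions therefore witness the invariant for round $j+1$. Nothing is undecided after round $D'$. ∎

### C. PricePlace

PricePlace sets the system prefix aside and uses the priced oracle to build a lottery. It scales the lottery down to reserve $MD$ chunks per holder, and then applies Lemma 4.

**Theorem 2 (PricePlace).** Fix $\varepsilon>0$. On retrieval trees with $k>MD$, a deterministic polynomial-time algorithm returns a feasible placement $\mathbf T$ such that every feasible $\mathbf T^*$ satisfies
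$$F(\mathbf T)\ge(1-\varepsilon)(1-MD/k)\,\Phi(\mathbf T^*).$$
At branching depth at most one, $\Phi$ can be replaced by $F$.

*Proof.* Delete the system prefix $S_0$, leaving a forest of depth $D-|S_0|$. Let $\Phi^*$ be the largest value of $\Phi$ over feasible placements of this forest. For a feasible $\mathbf T^*$ on the original tree, $\Phi(\mathbf T^*)$ is at most $\Phi^*$ plus the saving from storing $S_0$ at every holder.

Run the $1/2$-approximation of [1, Theorem 3] on the forest, and let $F_0$ be its saving. Then $F_0/2\le\Phi^*\le2F_0$. If $F_0=0$, return $S_0$ at every holder. Otherwise put $K=\lceil3/\varepsilon\rceil$ and $k'_m=(1+1/K)k_m$.

Consider the LP that maximizes expected saving over lotteries with $\mathbb E|T_m|\le k'_m$. Its dual has value at most $V$ exactly when the following system in $(\zeta,\lambda)$ is feasible:
$$\lambda\ge0,\qquad\zeta+\sum_m\lambda_mk'_m\le V,\qquad\zeta\ge F(\mathbf T)-\sum_m\lambda_m|T_m|\quad\text{for all }\mathbf T.$$
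Suppose $V<\Phi^*$. At any point satisfying the first two conditions, Theorem 1 returns a placement with
$$N(\mathbf T)\ge\Phi^*-\sum_m\lambda_mk'_m>\zeta,$$
which is a violated constraint. The ellipsoid method [12] therefore finds polynomially many placements whose constraints already make the system infeasible. By duality, the LP restricted to these placements and the empty one has value greater than $V$.

Try every $V=jF_0/K$ with $0\le j\le2K$, abandoning a run if the oracle fails to separate. The best lottery found has expected saving at least $\Phi^*-F_0/K\ge(1-2/K)\Phi^*$.

Use this lottery with probability $(1-MD/k)/(1+1/K)$, and use the empty placement otherwise. The expected sizes are now at most $k_m-MD$. The expected saving is at least $(1-3/K)(1-MD/k)\Phi^*$. Lemma 4 gives a placement with at least this saving and sizes at most $k_m-M|S_0|$. Adding $S_0$ to every holder keeps it feasible.

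At branching depth at most one there are no queries, so the same argument applies with $F$ in place of $\Phi$. ∎

## V. Lower Bounds

We ask three Research Questions (RQs): (RQ1) can Theorem 2 be improved; (RQ2) do constant costs remove the approximation gap; and (RQ3) does the threshold persist on deeper trees?

### A. Reduction methodology

Each reduction builds a *template*: a tree that starts with a single document path, together with demands and costs. Its holders, called *roles*, form one or two classes. Class $j$ has $M_j$ roles, a price $\lambda_j$, and a positive integer quota $u_j$. There is also one requester with budget zero. Roles have no individual budgets; these are created by the cyclic shifts of [5].

**Lemma 5 (Rotation).** For any constant $\kappa$, one can build in polynomial time an instance with $\kappa$-large caches from $n$ copies of the template under a common dummy root. Holders of the same class have equal budgets, and the following hold.

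(a) If class $j$ stores exactly $u_j$ chunks in some template placement, for each $j$, then some feasible placement has $n$ times its local and coverage values.

(b) If every template placement has net value at most $N^*$, then $\mathrm{OPT}\le n\big(\sum_j\lambda_ju_j+N^*\big)$.

*Proof.* Take $n$ to be a multiple of each $M_j$ with $n/M_j\ge\kappa MD$. Create $M_j$ holders of class $j$, each with budget $nu_j/M_j$. In copy $x$, holder $i$ of class $j$ has the demands and costs of role $i+x\bmod M_j$.

Each holder plays each role of its class $n/M_j$ times. Repeating the placement of (a) therefore fills every budget exactly. Part (b) follows from (1). ∎

We use two published hardness results.

**Fact A** (Feige [4], as stated in [5, Section 2]). For every $\varepsilon>0$ there is a constant $s$ for which the following is NP-hard. Given a family of $s$-element subsets of a universe $U$ of size $rs$, distinguish between:

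- YES: some $r$ sets partition $U$.
- NO: any $x\le3r$ sets cover at most $(1-e^{-x/r}+\varepsilon)|U|$ elements.

The statement in [5] has $(1-1/r)^x$ in place of $e^{-x/r}$. Instances with bounded $r$ can be solved by enumeration, so the difference is absorbed in $\varepsilon$.

**Fact B** ([6, Proposition 3.2]; see also [7]). For every integer $H\ge2$ and every $\delta>0$, there is a constant $R$ for which the following is NP-hard. The input is a regular $H$-uniform hypergraph $(\mathcal V,\mathcal E)$, a label set, and a map $\pi_{E,v}$ from labels to $[R]$ for each edge $E$ and vertex $v\in E$. Call $\pi_{E,v}(\ell)$ the *color* on $E$ of label $\ell$ at $v$. Distinguish between:

- YES: under some labeling, the vertices of each edge all have the same color on it.
- NO: under every labeling, at most a $\delta$ fraction of the edges have two vertices of the same color.

### B. RQ1: can Theorem 2 be improved?

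**Theorem 3 (Matching hardness).** Fix a rational $\rho\in(0,1)$ and constants $\varepsilon>0$ and $\kappa$. On retrieval trees of constant depth with $\kappa$-large caches, it is NP-hard, given $Y$, to distinguish between:

- some feasible placement has $F=Y$ and $L=\rho Y$;
- $\mathrm{OPT}\le\big(1-\min\{\rho,1-\rho\}/e+\varepsilon\big)Y$.

This holds when all holders have equal budgets, the fetch cost is one constant, and all workers share a recomputation cost that is a nondecreasing function of depth.

*Proof.* Start from Fact A with error $\varepsilon/2$. The template has a document of $G$ chunks and, for each element of $U$, a query of $\ell$ chunks. There is one class, with one role per set and quota $u=r(G+s\ell)$.

A role *owns* the queries of its elements and requests each of them once. Let $d$ be the largest number of sets containing an element. The zero-budget requester adds requests until every query has exactly $d$.

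Set $f=\rho$ everywhere, $w=0$ on the document, and $w=\rho+(1-\rho)/d$ on queries. Document chunks then have no value. A query chunk has coverage value $1-\rho$, local value $\rho$ for its owners, and local value zero for other roles.

Use the price $\lambda=\max\{\rho,1-\rho\}$, and put $p=1-\lambda=\min\{\rho,1-\rho\}$. Choose constants $G$ and $\ell$ so that $c=\lambda G/(ps\ell)$ satisfies
$$c\ge1/3,\qquad c<1,\qquad c\ln c\le-1/e+\varepsilon/2 .$$
Any $c$ close enough to $1/e$ will do. Let $Y_0=\ell|U|$.

In the YES case, the $r$ roles of the partition store the document and their own queries. This uses exactly $u$ chunks and gives $F=Y_0$ and $L=\rho Y_0$.

In the NO case, consider any template placement, and let $tr$ be its number of open roles. A query chunk has net value at most $p$ if an owner stores it, and at most zero otherwise. The open roles pay $\lambda Gtr=cptY_0$ for the document. For $t\le3$, this gives
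$$N\le pY_0\,(1-e^{-t}+\varepsilon/2-ct)\le pY_0\,(1-c+c\ln c+\varepsilon/2).$$
For $t>3$ we have $N\le pY_0(1-3c)\le0$. The same bound holds in this case because $1-c+c\ln c\ge0$.

Since $\lambda u=(cp+\lambda)Y_0$, Lemma 5 yields
$$\mathrm{OPT}\le nY_0\,(1+pc\ln c+p\varepsilon/2)\le nY_0\,(1-p/e+\varepsilon).$$
Take $Y=nY_0$. ∎

At $\rho=1/2$ the bound is $1-1/(2e)$. For every $\rho$ it matches the benchmark $\Phi$ of Theorem 2.

### C. RQ2: do constant costs remove the approximation gap?

Theorem 3 uses a profile that rises sharply with depth. The model of [1] allows this, but its measured profiles are much flatter. A smaller gap persists even with no rise at all.

**Theorem 4 (Constant costs).** There is an absolute constant $\delta_1>0$ such that, for every $\kappa$, approximation within $1-\delta_1$ is NP-hard on retrieval trees of depth four with $\kappa$-large caches. This holds with equal holder budgets, and with $w$ and $f$ independent of both worker and chunk.

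*Proof.* Use Fact A with error $1/100$ and the template of Theorem 3, with
$$G=1,\qquad\ell=3,\qquad f=1,\qquad w=1+2s/d,\qquad\lambda=2s.$$
The document chunk has local value $s$ for every role and coverage value $2s|U|$. A query chunk has local value 1 for its owners and coverage value $2s$. The YES placement saves $(8s+4)|U|$, and $\lambda u=(6s+2)|U|$.

In the NO case with $tr$ open roles, the document chunk has net value at most $(2s-t)|U|$. A query chunk has net value at most 1 if an owner stores it, and at most zero otherwise. For $t\le3$,
$$N/|U|\le2s-t+3(1-e^{-t})+0.03\le2s+2.03-\ln3<2s+1.$$
For $t>3$ we have $N/|U|\le2s$. Lemma 5 gives $\mathrm{OPT}<n(8s+3)|U|$, so $\delta_1=1/(8s+4)$ suffices. ∎

### D. RQ3: does the threshold persist on deeper trees?

Theorem 1 opens the cheapest holder at little cost because many holders already store the document. The next construction places many short *stems* below a document. In the YES placement, each stem is stored by one cheap and one expensive holder.

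In the NO case, a stem often has no cheap holder that wants its leaves. An expensive holder gains nothing from covering other holders' leaves, and bringing in a cheap holder costs as much as it could gain. This causes a loss beyond $\min\{L,C\}/e$.

**Theorem 5 (Three branching levels).** There is an absolute constant $\delta_0>0$ such that, for every $\kappa$, approximation within $1-1/(2e)-\delta_0$ is NP-hard on trees of branching depth three with $\kappa$-large caches.

*Proof.* **Parameters.** Let $\eta=1/J$ for a large integer $J$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\eta\to0$ and are uniform over instances. Define the concave function
$$\Gamma(t,t')=1+\eta-e^{-(4t+t')/5}-\eta\,e^{-t-t'/5}-\eta(t+t').$$
Let $(c_1,c_2)$ be its gradient at $(1,1)$. Then $c_1=4/(5e)+O(\eta)$ and $c_2=1/(5e)+O(\eta)$, so both exceed $1/20$ for large $J$. By concavity, all $t,t'$ satisfy
$$\Gamma(t,t')-c_1t-c_2t'\le\Theta^*:=\Gamma(1,1)-c_1-c_2,\tag{4}$$
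and $\Theta^*=1-2/e+O(\eta)$ is positive. Put
$$r_1=\lceil c_1/\eta^2\rceil,\qquad r_2=\lceil c_2/((1+\eta)\eta^2)\rceil,\qquad H=J^2,\qquad n_0=40H\max\{r_1,r_2\}.$$
Take an instance of Fact B with arity $H$ and $\delta=\eta^2/n_0^2$.

**Template.** Each vertex has $r_1$ *cheap* slots and $r_2$ *expensive* slots. A role is a pair of a slot and a label. Cheap roles form class 1, with price 1. Expensive roles form class 2, with price $1+\eta$. On an edge containing its vertex, a role has the color of its label.

For an edge $E$, let $\Omega_E$ be the set of maps $\omega$ that assign to each color $y\in[R]$ one cheap and one expensive slot, at two *distinct* vertices of $E$. All these sets have the same constant size $|\Omega|$. Put
$$B=5^RJ^2H,\qquad Z=|\mathcal E||\Omega|B,\qquad G=\eta^2Z/|\mathcal V|.$$
Regularity makes $G$ an integer.

The document has $G$ chunks. For each edge $E$ and each $\omega\in\Omega_E$, attach a *gadget* to the end of the document. It consists of a stem of $\eta B$ chunks followed by $5^R$ leaf paths. The leaf paths are indexed by $\xi\in[5]^R$ and have $B/5^R$ chunks each. After rotation, the branching depth is three.

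A role of color $y$ on $E$ is *invited* to gadget $(E,\omega)$ if its slot occurs in $\omega(y)$. An invited cheap role *owns* the leaf paths with $\xi_y\ne5$. An invited expensive role owns those with $\xi_y=5$. Each role requests each of its own leaf paths once, and the zero-budget requester requests every leaf path once.

Set $w=0$ on the document and the stems. On leaf chunks, each role has $w$ and $f$ equal to its price, and the requester has $w-f=1+\eta$. Thus only leaf chunks have value. Their coverage value is $1+\eta$, and their local value for an owner equals its price. The quotas are
$$u_1=r_1|\mathcal V|G+(\eta+\tfrac45)Z,\qquad u_2=r_2|\mathcal V|G+(\eta+\tfrac15)Z.$$
By the choice of $r_1$, $r_2$ and $G$,
$$\big(u_1+(1+\eta)u_2\big)/Z=1+\tfrac{11}5\eta+c_1+c_2+O(\eta^2).\tag{5}$$

**YES case.** For each slot, open the role carrying the label of its vertex. On each edge all open roles have the same color. Each gadget therefore invites exactly one open cheap role and one open expensive role, and their leaf paths partition the gadget's leaf paths. Let these two roles store the stem and their own leaf paths. This meets both quotas exactly and saves
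$$\big((1+\eta)+\tfrac45+\tfrac15(1+\eta)\big)Z=\big(2+\tfrac65\eta\big)Z.\tag{6}$$

**NO case.** Fix any template placement. We show that $N/Z\le\Theta^*+o(\eta)$.

For an edge $E$, let $t_EHr_1$ and $t'_EHr_2$ be the numbers of open cheap and open expensive roles at its vertices. By regularity, the rent for the document is at least $Z$ times the average of $c_1t_E+c_2t'_E$ over edges. Hence $N/Z$ is at most the average over edges of
$$\Theta_E=\mathbb E_\omega\big[\text{net value of gadget }(E,\omega)\big]/B-c_1t_E-c_2t'_E,$$
where $\omega$ is uniform in $\Omega_E$. The first term is at most $1+\eta\le2$. There are three kinds of edges.

*Edges with $t_E+t'_E>40$.* Here $\Theta_E\le0\le\Theta^*$.

*Remaining edges on which open roles at two distinct vertices share a color.* Each vertex of such an edge has at most $n_0$ open roles. Give every vertex the label of a uniformly random open role at that vertex, or an arbitrary label if it has none. Each edge of this kind then has two vertices of equal color with probability at least $n_0^{-2}$. These edges therefore form at most a $\delta n_0^2=\eta^2$ fraction of $\mathcal E$. They add $O(\eta^2)$ to the average.

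*All other edges.* Fix such an edge $E$. Say that color $y$ *arrives cheap* if the cheap slot in $\omega(y)$ has an open role of color $y$. Define *arrives expensive* in the same way. Let $p_y$ and $q_y$ be the probabilities of these two events.

All open roles of color $y$ lie at one vertex. Hence $p_y,q_y\le1/H$, and the two events are mutually exclusive. Different colors are independent. Moreover,
$$t:=\sum_yp_y\le t_E,\qquad t':=\sum_yq_y\le t'_E.$$
Let $I$ and $I'$ count the colors that arrive cheap and expensive.

For a given $\omega$, consider the roles that store the whole stem. Suppose the invited cheap roles among them have $i\le I$ colors, and the invited expensive ones have $i'\le I'$ colors. These $i+i'$ colors are distinct. The fraction of leaf chunks with no owner among the roles storing the stem is therefore
$$\varphi(i,i')=(1/5)^i(4/5)^{i'}.$$

Every leaf chunk has net value at most $1+\eta$. A chunk in the ownerless fraction has net value at most $\eta$, and at most zero if no cheap role stores the stem. The rent for the stem is at least $\eta B(i+i')$. If $i=0$ and a cheap role nevertheless stores the stem, that role pays a further $\eta B$, which cancels its gain on ownerless chunks. The gadget's net value divided by $B$ is thus at most
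$$\theta(i,i')=1+\eta-\varphi(i,i')\big(1+\eta\mathbf 1\{i=0\}\big)-\eta(i+i').$$

We next replace $(i,i')$ by $(I,I')$. Within $i\le I$ and $i'\le I'$, raising either argument by one lowers $\varphi(i,i')(1+\eta\mathbf 1\{i=0\})$ by at least $5^{-(I+I')}$. So $\theta(i,i')\le\theta(I,I')$ if $5^{I+I'}\le J$. Otherwise $\theta(i,i')\le\theta(I,I')+\eta(I+I')$, and $I+I'>\log_5J$. In both cases,
$$\theta(i,i')\le\theta(I,I')+\eta\,(I+I')^2/\log_5J.$$
The variable $I+I'$ is a sum of independent indicators with mean at most 40, so its second moment is at most 1640. The last term therefore has expectation $o(\eta)$.

By independence,
$$\mathbb E\,\varphi(I,I')=\prod_y\big(1-\tfrac45p_y-\tfrac15q_y\big),\qquad \mathbb E\big[\varphi(I,I')\mathbf 1\{I=0\}\big]=\prod_y\big(1-p_y-\tfrac15q_y\big).$$
For $z_y\in[0,1]$ we have $\prod_y(1-z_y)\ge e^{-\sum_yz_y}-\sum_yz_y^2$. In both products, $\sum_yz_y^2\le80/H=O(\eta^2)$. Hence $\mathbb E\,\theta(I,I')\le\Gamma(t,t')+O(\eta^2)$. Since $t\le t_E$ and $t'\le t'_E$, inequality (4) gives $\Theta_E\le\Theta^*+o(\eta)$.

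Averaging over the three kinds of edges proves $N/Z\le\Theta^*+o(\eta)$.

**The gap.** We have $\Gamma(1,1)=1-\eta-1/e-\eta e^{-6/5}$. In the NO case, Lemma 5 and (5) give
$$\begin{aligned}\frac{\mathrm{OPT}}{nZ}&\le2+\tfrac65\eta-\tfrac1e-\eta e^{-6/5}+o(\eta)\\&=\Big(1-\frac1{2e}\Big)\Big(2+\tfrac65\eta\Big)-\eta\Big(e^{-6/5}-\frac3{5e}\Big)+o(\eta).\end{aligned}$$
In the YES case, (6) gives $\mathrm{OPT}/(nZ)\ge2+\frac65\eta$. Since $e^{-6/5}-3/(5e)>0.08$, fixing a sufficiently large $J$ proves the theorem with $\delta_0=\eta/40$. The quantities $H$, $R$, $|\Omega|$ and $B$ are then constants, so the reduction is polynomial. ∎

The constant $\delta_0$ is very small, and we have not optimized it. Its role is to show that $1-1/(2e)$ is not the threshold for general prefix trees.

**Corollary 1 (Thresholds).** Let $\alpha_h$ be the supremum of the ratios achievable in polynomial time, for some constant $\kappa$, on all requester-side instances with branching depth at most $h$ and $\kappa$-large caches. Unless P = NP,
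$$\alpha_1=1,\qquad\alpha_2=1-\frac1{2e},\qquad\alpha_3<1-\frac1{2e}.$$

*Proof.* Combine Theorem 2, Theorem 3 with $\rho=1/2$, and Theorem 5. ∎

The source-dependent objective of [1] contains the requester-side objective, so Theorems 3–5 apply to it as well.

## VI. Related Work

Table I compares the bounds for requester-side costs.

**Table I. Guarantees and lower bounds.**

| Setting | Polynomial-time ratio | NP-hard to achieve |
|---|---|---|
| Any tree and budgets, earlier work | $1/2$ [1]; $1-1/e$ [2] | the exact optimum [1] |
| Branching depth 1, large caches | $1-\varepsilon$ (Theorem 2) | no gap |
| Branching depth 2, large caches | $1-\frac1{2e}-\varepsilon$ (Theorem 2) | $1-\frac1{2e}+\varepsilon$ (Theorem 3) |
| Branching depth at least 3 | $1-1/e$ [2] | $1-\frac1{2e}-\delta_0$ (Theorem 5) |

**Prefix caching and cooperative placement.** The model and its decomposition into local and coverage value are due to Wang and Buyya [1]. We know of no earlier approximation lower bound stated for this objective. Zhang [15] bounds the cost of prefix closure for eviction, and Pan et al. [16] prove hardness for caching in hybrid models. Both analyses concern a single cache serving a request sequence. Etesami [14] approximates metric data placement without prefix constraints, and recalls that pricing capacities splits that problem into facility-location instances.

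**Submodular optimization.** Separable assignment [2] supplies the general $1-1/e$ guarantee. Sviridenko, Vondrák and Ward [3] retain all of a linear term and a $1-1/e$ fraction of a monotone submodular term. Here that corresponds to a loss of $C/e$. Theorem 1 reduces the loss to $\min\{L,C\}/e$ by opening the cheapest holder. Theorem 2 then uses the known technique of separating an LP dual with an approximation algorithm [2], [11].

**Hardness tools.** Balancing an opening cost against the slope of Feige's coverage curve [4] is an idea of Guha and Khuller [8]. Bodek and Feldman [9] prove a related tradeoff for submodular plus linear objectives. The cyclic shifts come from Kapralov, Post and Vondrák [5]. The product structure of our gadgets and the random-labeling argument follow [4], [6], [7]. The new element in Theorem 5 is the use of two memory prices on a shared stem.

## VII. Conclusions and Future Work

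For requester-side costs and large caches, the approximability of prefix KV placement depends on how often the tree branches. One branching level allows ratios arbitrarily close to one. Unless P = NP, two levels have threshold exactly $1-1/(2e)$, and three levels have a strictly lower threshold. In particular, no polynomial-time refinement of PrefixPlace can guarantee $0.817$ of the optimum on all instances unless P = NP.

Three questions remain open. The first is the exact threshold at branching depth three or more. The second is whether $1-1/(2e)$ is attainable on retrieval trees with small caches. The third is the threshold under slowly growing cost profiles, for which Theorem 4 gives only a small constant gap.
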